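# Safeguarding Multiple Constraints using Sums of Barrier Functions: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-based policy can be shielded by adding the negative gradient of a barrier function, and several constraints are commonly handled by summing their barriers. This paper determines which barriers make such a safeguard, projected onto the input set, succeed whenever any controller can. For constraints with nondegenerate corners, the answer is a single integral condition that is independent of the system and of the number of constraints. Logarithmic, reciprocal, and Lyapunov-like control barrier functions (CBFs) all violate it: on a braking double integrator, every trajectory reaches the boundary in finite time. The barrier $\exp(\log^2 h)$ satisfies it, and so needs no drift model, relative degree, or feasibility margin. When a margin is available, we find the sharp power of it that the safeguard keeps as clearance. We also show that every compact set satisfying the Mangasarian–Fromovitz condition has one CBF that is valid on its whole interior for all systems for which the set is viable.

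## 1 Introduction

A controller that learns online must respect its constraints before it has learned anything. One way to arrange this is to assign safety to a separate feedback term that does not rely on the learned model. Cohen and Belta [1] proposed the *safeguarding controller* $-c_bg^T\nabla B^T$ for this purpose. Here $B$ is a Lyapunov-like control barrier function (LCBF), obtained by recentering and squaring a reciprocal CBF [2] in the manner of [3,4]. The term does not involve the drift, so it can be applied while the drift is being identified. The analysis in [1] treats one constraint and unlimited inputs, and a footnote suggests handling several constraints by taking $B=\sum_iB_i$.

In this paper we ask when that sum works. Some hypothesis is needed, since the constraints may be impossible to satisfy together. The natural one is viability, which says that some input can satisfy them. We show that under this hypothesis the shape of the barrier is immaterial for one constraint but decisive for two, and we characterize the shapes that work.

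**Related work.** The safeguard of [1] has been extended to high relative degree and disturbances in [5], and model-free barrier feedback is related to funnel control in [6]. These results use a relative degree structure. For several constraints and a known model, one line of work gives conditions under which the individual CBF inequalities are compatible [7,8]. Another merges the constraints by a soft minimum [9], which certifies an inner approximation of the safe set under a strict boundary condition [10,11]. The converse theorems of [12] produce a CBF when a locally Lipschitz feedback already renders the closed safe set invariant. None of these hypotheses holds for a vehicle that must stop before a wall without reversing (Section 6), which is covered by our results.

Several of our tools have precedents. Comparison with a scalar equation under an Osgood condition appears in barrier theory in [13]. Lemma 1 is a projected form of the completion of squares used for input-to-state safety [14]. Comparing a feedback with an unknown viable input is the idea of extremal aiming [15], which is discontinuous and acts from outside the set. Inner approximations of viable sets are studied in [16].

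**Contributions.** We establish three results. First, we give a necessary and sufficient condition on the barrier for the summed safeguard to protect every viable set with nondegenerate corners (Theorem 1). The condition rules out the LCBFs $(1/h_i-1/h_i(0))^2$ used in [1]. Second, we show that when the constraints can be met with a margin $\mu$, these LCBFs guarantee a clearance of exact order $\mu^{4/3}$, while $\exp(\log^2h)$ guarantees order $\mu$ (Theorem 2). Third, we prove a converse CBF theorem for sets with possibly degenerate corners (Theorem 3). Its certificate is independent of the system, covers the whole interior, and requires neither a margin nor a continuous safe feedback.

**Notation.** Gradients are row vectors and $\|\cdot\|$ is the Euclidean norm. A function is $C^{1,1}$ if it is differentiable with a locally Lipschitz derivative. The Euclidean projection onto a closed convex set $\mathcal U$ is $\Pi_{\mathcal U}$. Differential inequalities hold almost everywhere.

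## 2 Preliminaries and Problem Formulation

We study the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$
where $f,g$ are locally Lipschitz and $\mathcal U\subset\mathbb R^m$ is nonempty, closed and convex. Given $C^{1,1}$ functions $h_1,\dots,h_N:\mathbb R^n\to\mathbb R$, put $h:=\min_ih_i$ and
$$\mathcal C:=\{x\mid h(x)\ge0\},\qquad \mathcal D:=\{x\mid h(x)>0\}.\tag{2}$$
For a nonempty index set $I$, let $\mathcal F_I:=\{y\in\mathcal C\mid h_i(y)=0\ \forall i\in I\}$. Constraint $i$ is *active* at $y$ if $h_i(y)=0$.

The Mangasarian–Fromovitz constraint qualification (MFCQ) asks that each $y\in\mathcal C$ admit a vector $\xi$ with $\nabla h_i(y)\xi>0$ for all active $i$. It implies that $\mathcal D$ is the interior of $\mathcal C$ and is dense in $\mathcal C$.

**Definition 1.** The set $\mathcal C$ is *viable with margin* $\mu\ge0$ if there is a locally bounded map $w:\mathcal C\to\mathcal U$ such that
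$$\nabla h_i(y)\big(f(y)+g(y)w(y)\big)\ge\mu\tag{3}$$
for all $y\in\mathcal C$ and all $i$ active at $y$. It is *viable* if this holds with $\mu=0$.

**Remark 1.** This is Nagumo's condition [17], and $w$ need not be continuous. Suppose that $\mathcal U$ is compact and $\mathcal D$ is dense in $\mathcal C$. Then viability is necessary for every point of $\mathcal D$ to admit a measurable input keeping the state in $\mathcal C$. Indeed, let $x_j\in\mathcal D$ tend to $y\in\mathcal C\setminus\mathcal D$ and put $t_j=\|x_j-y\|^{1/2}$. At time $t_j$, the trajectory from $x_j$ is at $y+t_j(f(y)+g(y)w_j)+O(t_j^2)\in\mathcal C$, where $w_j\in\mathcal U$ is its mean input. Any limit point of $(w_j)$ satisfies (3) with $\mu=0$.

**Definition 2.** A *profile* is a locally Lipschitz, nonincreasing function $\psi:(0,\infty)\to(0,\infty)$ with $\int_0^1\psi=\infty$. A *barrier with profile $\psi$* is a $C^{1,1}$ function $\beta:(0,\infty)\to[0,\infty)$ such that, for some $A\ge1$ and $s_0\in(0,1]$,
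$$\psi(s)/A\le-\beta'(s)\le A\psi(s),\qquad 0<s\le s_0.\tag{4}$$

Every profile has a convex barrier, namely $\int_s^\infty e^{-r}\psi(r)\,\mathrm dr$. Barriers equal near zero to $-\log s$, to $1/s$, and to the LCBF expression $(1/s-1/h_i(0))^2$ have profiles $s^{-1}$, $s^{-2}$, and $s^{-3}$, respectively.

Let $\beta_1,\dots,\beta_N$ be barriers with the same profile, and choose $A,s_0$ common to all of them. For a gain $c_b>0$, define on $\mathcal D$
$$B(x):=\sum_{i=1}^N\beta_i(h_i(x)),\tag{5}$$
$$u=\Pi_{\mathcal U}\big(k(x,t)-c_bg(x)^T\nabla B(x)^T\big).\tag{6}$$
The *nominal policy* $k$ is locally Lipschitz in $x$, piecewise continuous in $t$, and bounded on $K\times[0,\infty)$ for each compact $K\subset\mathbb R^n$. For $\mathcal U=\mathbb R^m$, (6) is the policy of [1, Cor. 1]. It uses neither $f$ nor $w$.

The closed loop (1), (6) is defined only on $\mathcal D$. We call it *safe* if every bounded maximal solution exists for all $t\ge0$. By the continuation theorem, this means that along each bounded solution, $h$ is bounded away from zero on bounded time intervals. For compact $\mathcal C$, it says that all solutions remain in $\mathcal D$ forever.

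The following assumption describes the nondegenerate corners. It is removed in Section 5.

**Assumption 1.** For each compact $K\subset\mathcal C$ there are $r_0,\kappa>0$ with the following property. If $x\in K$, $I\neq\emptyset$, and $h_i(x)\le r\le r_0$ for all $i\in I$, then $\|x-y\|\le\kappa r$ for some $y\in\mathcal F_I$.

The assumption holds if the active gradients are linearly independent at each point of $\mathcal C$. In that case the active $h_i$ are part of a local coordinate system, and one sets the coordinates indexed by $I$ to zero. By Hoffman's error bound [18], it also holds for any affine constraints.

**Problem 1.** Call a profile $\psi$ *complete* if (1), (6) is safe whenever Assumption 1 holds and $\mathcal C$ is viable, for all barriers with profile $\psi$, all gains, and all nominal policies. Determine the complete profiles.

## 3 Complete Barrier Profiles

### 3.1 One Constraint

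The first lemma shows that the safeguard does nearly as well as any admissible input, including one it does not know.

**Lemma 1.** *For any differentiable $B$ and any $w\in\mathcal U$, the input (6) satisfies*
$$\nabla B(f+gu)\le\nabla B(f+gw)+\frac{\|k-w\|^2}{4c_b}.\tag{7}$$

*Proof.* Let $p=g^T\nabla B^T$. The projection satisfies $(k-c_bp-u)^T(w-u)\le0$. Hence $c_bp^T(u-w)\le(k-u)^T(u-w)\le\|k-w\|^2/4$. ∎

**Proposition 1.** *Let $N=1$, let $\nabla h\ne0$ wherever $h=0$, and let $\mathcal C$ be viable. Then (1), (6) is safe for every barrier.*

*Proof.* Consider a solution in a compact set $K\subset\mathcal C$. When $h(x)\le\min\{r_0,s_0\}$, Assumption 1 gives a boundary point $y$ within $\kappa h(x)$ of $x$. By (3) and Lipschitz continuity, $w=w(y)$ satisfies $\nabla h(f+gw)\ge-\lambda h$ at $x$, where $\lambda$ and the bound on $\|w\|$ are uniform over $K$. Dividing (7) by $\beta_1'(h)<0$ gives
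$$\dot h\ge-L\max\{h,1/\psi(h)\}$$
for a constant $L$. It therefore suffices to show that $\int_0^1\min\{1/s,\psi(s)\}\,\mathrm ds=\infty$.

This is clear if $\psi(s)\le1/s$ for all small $s$. Otherwise $\psi(s_j)\ge1/s_j$ along a sequence $s_j\to0$. The integral over each $(0,s_j)$ is then at least $1$, so it diverges. ∎

### 3.2 Several Constraints

The map $r\mapsto\psi(r)/r$ is a decreasing bijection of $(0,\infty)$. Hence
$$\psi(\rho(s))=\rho(s)\,\psi(s)\tag{8}$$
defines a continuous nondecreasing function $\rho$, with $\rho(0^+)=0$ and $\rho(s)\ge s$ for $s\le1$. When the smallest constraint has value $s$, we treat the constraints below $\rho(s)$ as active and the rest as perturbations. Equation (8) balances the two resulting errors.

**Lemma 2.** *Let Assumption 1 hold, let $\mathcal C$ be viable with margin $\mu\ge0$, and let $K\subset\mathcal C$ be compact. There are $\delta\in(0,s_0]$ and $L,M>0$ such that each $x\in K$ with $0<s:=h(x)\le\delta$ admits $w\in\mathcal U$ with $\|w\|\le M$ and*
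$$\nabla B(x)\big(f(x)+g(x)w\big)\le\big(L\rho(s)-\mu/A\big)\psi(s).\tag{9}$$

*Proof.* Let $K'$ be the closed $\kappa r_0$-neighborhood of $K$, and let $M$ bound $\|w(\cdot)\|$ on $K'\cap\mathcal C$. For $\|w\|\le M$, the functions $F_i:=\nabla h_i(f+gw)$ are bounded and Lipschitz on $K'$ with a common constant $L_0$. Choose $A'$ such that $|\beta_i'(h_i)|\le A'\psi(h_i)$ on $K\cap\mathcal D$. Choose $\delta\in(0,1]$ with $\rho(\delta)\le\min\{r_0,s_0\}$.

Put $r=\rho(s)$ and $I=\{i\mid h_i(x)\le r\}$. This set contains an index with $h_i(x)=s$. Take $y\in\mathcal F_I$ with $\|x-y\|\le\kappa r$, and let $w=w(y)$.

For $i\in I$ we have $F_i(x)\ge\mu-L_0\kappa r$, so (4) gives
$$\beta_i'(h_i)F_i\le-\mu\psi(h_i)/A+AL_0\kappa\,r\psi(s).$$
For $i\notin I$, monotonicity of $\psi$ and (8) give
$$\beta_i'(h_i)F_i\le A'L_0\psi(r)=A'L_0\,r\psi(s).$$
Summing over $i$ proves (9). ∎

The worst case for this estimate is the *braking system*
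$$\dot d=-v,\quad\dot v=u,\qquad h_1=d-\tfrac12v^2,\quad h_2=v,\tag{10}$$
where $\mathcal U$ is a closed interval containing $[-1,1]$. It describes a vehicle with speed $v$ at distance $d$ from a wall. The two gradients are independent. The set $\mathcal C$ is viable, with $w=-1$ for $v>0$ and $w=0$ for $v=0$. All solutions in $\mathcal D$ are bounded, since $d$ decreases and $0<v<\sqrt{2d}$.

The following theorem solves Problem 1.

**Theorem 1.** *For a profile $\psi$, the following are equivalent.*

*(a) The function $\rho$ in (8) satisfies*
$$\int_0^1\frac{\mathrm ds}{\rho(s)}=\infty.\tag{11}$$

*(b) The profile $\psi$ is complete.*

*(c) For some barriers with profile $\psi$, some gain, and some nominal policy, at least one solution of (10), (6) remains in $\mathcal D$ for all $t\ge0$.*

*Proof.* (a)⇒(b). Consider a maximal solution in a compact set $K\subset\mathcal C$, and take $\delta$ from Lemma 2. By (8), the function $\rho\psi=\psi\circ\rho$ is nonincreasing, so it has a positive lower bound on $(0,\delta]$. The last term in (7) is bounded and can thus be absorbed by enlarging $L$. This gives
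$$\dot B\le\big(L\rho(h)-\mu/A\big)\psi(h)\qquad\text{whenever }h\le\delta.\tag{12}$$
Here $\mu=0$; the general form will be used in Section 4. Since $\dot B$ is bounded on $K\cap\{h\ge\delta\}$, there is $L'$ such that $\dot B\le L'\psi(\rho(\min\{h,\delta\}))$ along the whole solution.

Define
$$\Psi(s):=\frac1A\int_s^\delta\psi(r)\,\mathrm dr,\qquad z:=\Psi^{-1}(B).\tag{13}$$
The function $\Psi$ is a decreasing bijection from $(0,\delta]$ onto $[0,\infty)$. If $h=h_j\le\delta$, then $B\ge\beta_j(h)-\beta_j(\delta)\ge\Psi(h)$. Hence $z\le\min\{h,\delta\}$ everywhere, and
$$-\psi(z)\dot z/A=\dot B\le L'\psi(\rho(z))=L'\rho(z)\psi(z).$$
Thus $\dot z\ge-AL'\rho(z)$, which integrates to $\int_{z(t)}^{z(0)}\mathrm ds/\rho(s)\le AL't$. By (11), $z$ is bounded away from zero on bounded time intervals, and so is $h\ge z$.

(b)⇒(c). This follows from the properties of (10) noted above.

(c)⇒(a). Suppose that the integral in (11) is finite. Fix any barriers, gain, nominal policy, and initial state $(d_0,v_0)\in\mathcal D$. Enlarge $A$ so that $|\beta_1'|\le A\psi$ on $(0,d_0]$, and put $\theta=1/(2A^2)$. Let $\bar k$ bound $|k|$ along the solution. Choose $0<v_*<\min\{v_0,s_0\}$ with $c_b\psi(v_*)>2A\bar k$, and define the continuous nondecreasing function
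$$\gamma(d):=\min\{v_*,\ \sqrt d,\ \theta\rho(d/2)\}.$$
We will show that the safeguard never lets the speed fall to $\gamma(d)$.

The input is $u=\Pi_{\mathcal U}\big(k+c_b(v\beta_1'(h_1)-\beta_2'(v))\big)$. Suppose that $v\le\gamma(d)$, and write $r=\rho(d/2)$. Then $h_1\ge d/2$ and $v\le\theta r\le r$, so
$$v\psi(h_1)\le v\psi(d/2)=v\psi(r)/r\le\theta\psi(v).$$
It follows that
$$c_b\big(v\beta_1'(h_1)-\beta_2'(v)\big)\ge c_b(1/A-A\theta)\psi(v)\ge c_b\psi(v_*)/(2A)>\bar k.$$
By continuity, $u>0$ in a neighborhood of any time at which $v\le\gamma(d)$.

Initially $v>\gamma(d)$. If equality first occurred at a time $t_1$, then for $t<t_1$ we would have
$$v(t)>\gamma(d(t))\ge\gamma(d(t_1))=v(t_1).$$
This contradicts $\dot v>0$ near $t_1$. Hence $\dot d\le-\gamma(d)$ throughout. The solution therefore remains in $\mathcal D$ for a time of at most $\int_0^{d_0}\mathrm ds/\gamma(s)$, which is finite. So (c) fails. ∎

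We now evaluate the criterion. Write $\ell=\log(1/s)$. The barrier $\beta_\star(s):=\exp(\log^2s)$ has the profile $\psi_\star(s):=2\ell e^{\ell^2+\ell}$ for $s\le1/e$, extended by a constant.

**Corollary 1.**

*(i) No profile $s^{-q}$ with $q\ge1$ is complete.*

*(ii) The profile $\psi_\star$ is complete, and $\rho(s)\le es$ for $s\le e^{-2}$.*

*(iii) For $a>0$, a profile equal to $\exp(a\ell^2/\log\ell)$ for small $s$ is complete if and only if $a\ge1/2$.*

*Proof.* (i) Here $\rho(s)=s^{q/(q+1)}$, so (11) fails.

(ii) For $\ell\ge2$ we have $\psi_\star(es)/(es)=2(\ell-1)e^{\ell^2-1}\le\psi_\star(s)$. Hence $\rho(s)\le es$.

(iii) Put $\phi(\ell)=a\ell^2/\log\ell$ and $\rho(s)=e^{-p}$. For large $\ell$, (8) reads $\phi(\ell)-\phi(p)=p$. Hence $\ell-p=p/\phi'(\xi)$ for some $\xi\in(p,\ell)$, where
$$\frac{\xi}{\phi'(\xi)}=\frac{\log^2\xi}{a(2\log\xi-1)}=\frac{\log\xi}{2a}+O(1).$$
This first gives $\ell-p=O(\log\ell)$, so that $p/\xi=1+O(\ell^{-1}\log\ell)$. It then gives $\ell-p=(\log\ell)/(2a)+O(1)$. The integral (11) becomes $\int^\infty e^{p-\ell}\,\mathrm d\ell$, which diverges exactly when $\int^\infty\ell^{-1/(2a)}\,\mathrm d\ell$ does. ∎

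**Remark 2.** Condition (11) measures the steepness of $\psi$ rather than its size. Take a rapidly decreasing sequence $s_j$. Let $\psi$ be constant between the intervals $[s_j,2s_j]$ and affine on each of them, with $\psi(2s_j)=2s_j\psi(s_j)$. Then $\rho(s_j)=2s_j$, so $\int_0^{s_j}\mathrm ds/\rho\ge1/2$ for all $j$ and (11) holds. The value $\psi(2s_j)=\psi(s_{j-1})$ is fixed before $s_j$ is chosen. One can therefore arrange $\psi(s)\le s^{-1}\log(1/s)$ near zero.

**Remark 3.** The actor in [1] has projected, hence bounded, weights, so along any solution it is a nominal policy. The weight $R^{-1}$ used there is absorbed by the input change $u\mapsto R^{1/2}u$. Theorem 1 thus applies to that learning scheme, whether or not the learning converges. Moreover, (4) restricts $\beta_i$ only near zero. The safeguarding term can therefore be made to vanish wherever $h$ exceeds any prescribed positive level.

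## 4 Clearance under a Feasibility Margin

A positive margin restores safety for power-law barriers. The function $\rho$ then determines how close to the boundary the state can settle.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal C$ be viable with margin $\mu\in(0,1]$. Put $\nu=1+1/q$ if $\psi(s)=s^{-q}$ with $q>1$, and $\nu=1$ if $\psi=\psi_\star$. Every maximal solution of (1), (6) contained in a compact set $K\subset\mathcal C$ exists for all $t\ge0$ and satisfies*
$$\liminf_{t\to\infty}h(x(t))\ge\varepsilon\mu^\nu.$$
*The constant $\varepsilon>0$ depends only on $K$, the constraints, the barriers, the gain, local bounds for $f,g,w,k$, and local Lipschitz constants of $f,g$. The exponent $\nu$ cannot be decreased.*

*Proof.* The derivation of (12) and of $z\le h$ did not use (11). Taking $\delta\le e^{-2}$, we have $\rho(s)\le es^{1/\nu}$ on $(0,\delta]$. Set
$$s_*:=\min\{\delta/2,(2eAL)^{-\nu}\}\,\mu^\nu.$$
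By (12), $\dot B\le-\mu\psi(s_*)/(2A)$ whenever $h\le s_*$.

On $K\cap\{h\ge s_*\}$, each $\beta_i(h_i)$ is at most a constant plus $A^2\Psi(s_*)$. Since $\Psi(s_*)\ge\Psi(\delta/2)>0$, we have $B\le L_1\Psi(s_*)$ there, with $L_1\ge1$ independent of $\mu$. So $B$ decreases at a fixed rate whenever it exceeds $L_1\Psi(s_*)$. The solution therefore exists for all time, and eventually $B\le L_1\Psi(s_*)$.

The function $s^q\psi(s)$ is nonincreasing on $(0,\delta]$, where we take $q=2$ for $\psi_\star$. A change of variables in (13) gives $\Psi(\theta s)\ge\theta^{1-q}\Psi(s)$ for $0<\theta\le1$. Choose $\theta$ with $\theta^{1-q}=L_1$. Eventually $B\le\Psi(\theta s_*)$, and hence $h\ge z\ge\theta s_*$.

For sharpness, let the wall in (10) recede, so that $\dot d=\mu-v$, and take $k=0$. The set has margin $\mu$, with $w=-1$ for $v>0$ and $w=1$ for $v=0$. A state is an equilibrium if $v=\mu$ and $\mu\beta_1'(h_1)=\beta_2'(\mu)$. For small $\mu$, (4) and the intermediate value theorem give such a state. It satisfies $0<h_1\le A^{2/q}\mu^{1+1/q}$ in the power-law case and $0<h_1\le\mu$ for $\psi_\star$. ∎

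In particular, the worst-case clearance has order $\mu^{3/2}$ for reciprocal barriers and $\mu^{4/3}$ for LCBFs.

## 5 A System-Independent Control Barrier Function

Assumption 1 cannot be replaced by MFCQ in Theorem 1. A single redundant constraint can defeat every profile.

**Proposition 2.** *In (10), replace $h_2$ by $(d+v^2)/2$. Then $\mathcal C=\{h_1\ge0\}$ is viable and MFCQ holds. However, if $k=0$ and $\beta_1=\beta_2=\beta$ is any barrier that is convex near zero, the closed loop is not safe.*

*Proof.* MFCQ holds with $\xi=(1,0)$, and (3) holds with $w\equiv-1$ and $\mu=0$. Start from $v_0=\sqrt{d_0/2}$ with $d_0$ small. States with $v=0$ are equilibria, so $v$ stays positive. Hence $d$ decreases and $h_1,h_2\le3d_0/2$.

The input is $u=\Pi_{\mathcal U}\big(c_bv(\beta'(h_1)-\beta'(h_2))\big)$. Whenever $v^2\le d/2$ we have $h_2\le h_1$, so $u\ge0$ and the derivative of $v^2-d/2$ is $2vu+v/2>0$. Thus $v\ge\sqrt{d/2}$ throughout, and the solution reaches the boundary by time $2\sqrt{2d_0}$. ∎

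This failure is caused by the description of the set. The next theorem shows that it can always be repaired without reference to the dynamics.

**Theorem 3.** *Let $\mathcal C$ be compact and satisfy MFCQ. There is a $C^{1,1}$ function $\sigma:\mathcal D\to(0,\infty)$, depending only on $h_1,\dots,h_N$, with the following properties. Its gradient is bounded, and $\sigma/h$ lies between two positive constants. For every system (1) for which $\mathcal C$ is viable, there are $\lambda,M>0$ such that*
$$\max_{w\in\mathcal U,\ \|w\|\le M}\nabla\sigma(x)\big(f(x)+g(x)w\big)\ge-\lambda\sigma(x)\qquad\forall x\in\mathcal D.\tag{14}$$
*If Assumption 1 holds and the constraints are scaled so that $h_i\le1/e$ on $\mathcal C$, one can take*
$$\sigma=\exp\Bigg(-\sqrt{\log\sum_{i=1}^N\exp(\log^2h_i)}\,\Bigg).\tag{15}$$

*Proof.* Suppose first that Assumption 1 holds, and scale the constraints so that $h_i\le1/e$. Let $\beta=\beta_\star$, $\psi=-\beta'$, and $B=\sum_i\beta(h_i)$. On $(0,1/e]$, the function $s^2\psi(s)$ is nonincreasing and $\beta(s/N)\ge N\beta(s)$. By Lemma 2 and Corollary 1(ii), each $x\in\mathcal D$ with $h(x)$ small enough admits a uniformly bounded $w\in\mathcal U$ such that
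$$\nabla B(f+gw)\le L\,h\,\psi(h).\tag{16}$$

Set $\sigma=\beta^{-1}(B)$, using the decreasing branch of $\beta$. This is (15). From $\beta(h)\le B\le N\beta(h)$ we obtain $h/N\le\sigma\le h$. The gradient
$$\nabla\sigma=-\frac{\nabla B}{\psi(\sigma)}=\sum_i\frac{\psi(h_i)}{\psi(\sigma)}\nabla h_i$$
is bounded, because each coefficient is at most one. Since $h\psi(h)\le\sigma\psi(\sigma)$, (16) implies (14) near the boundary. The remaining points lie in a compact subset of $\mathcal D$, where (14) holds after enlarging $\lambda$ and $M$.

In general, Lemma 3 in the Appendix replaces the $h_i$ by comparable functions and supplies a barrier with the properties just used, including (16). The same argument then applies. ∎

Consequently, the LCBF of [1] protects every such viable set if it is applied to $\sigma$ instead of to each constraint.

**Corollary 2.** *Let $\mathcal C$ be compact and satisfy MFCQ, let $0\in\mathcal D$, and let $\mathcal U$ be compact. The following are equivalent.*

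*(i) From each point of $\mathcal D$, some measurable input keeps the state in $\mathcal C$.*

*(ii) The set $\mathcal C$ is viable.*

*(iii) Inequality (14) holds for some $\lambda,M$.*

*(iv) The policy (6) with $B=(1/\sigma-1/\sigma(0))^2$ is safe for every gain and nominal policy.*

*The implications (ii)⇒(iii)⇒(iv) also hold for unbounded $\mathcal U$.*

*Proof.* Remark 1 gives (i)⇒(ii), and Theorem 3 gives (ii)⇒(iii). The proof of Proposition 1 uses viability only through an inequality of the form (14). Repeating it with $\sigma$ in place of $h$ gives (iii)⇒(iv). The implication (iv)⇒(i) is immediate. ∎

## 6 Examples

**Braking.** For $\mathcal U=[-1,1]$, the set $\mathcal C$ in (10) is the largest set from which $d\ge0$ and $v\ge0$ can be maintained. It has no margin for any $\mathcal U$, since $\dot h_1=-v(1+u)$ vanishes at the corner. Invariance requires $u\le-1$ where $h_1=0<v$, and $u\ge0$ where $v=0$. Hence no continuous feedback on $\mathcal C$ renders it invariant.

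The inequalities $\dot h_i\ge-\alpha_i(h_i)$ are also incompatible for all class $\mathcal K$ functions $\alpha_1,\alpha_2$. Indeed, choose a point of $\mathcal D$ with $\alpha_2(v)<1/2$ and $\alpha_1(h_1)<v/2$. There they demand both $u>-1/2$ and $u<-1/2$. The usual CBF quadratic program is thus infeasible at interior points, even with an exact model. Nevertheless, (6) with $\beta_1=\beta_2=\beta_\star$ keeps every solution in $\mathcal D$.

**Braking in a wedge.** The failure of summed LCBFs persists when each constraint has relative degree one, as assumed in [1]. Take $\mathcal U=\mathbb R^2$ and
$$\dot d=-\zeta(d)v,\quad\dot v=u_1,\quad\dot p=u_2,\qquad h_\pm=d-\tfrac12v^2\pm p,\quad h_3=v.$$
Here $\zeta:\mathbb R\to[0,1]$ is smooth, equal to $1$ for $d\le1$, and equal to $0$ for $d\ge2$. The interior equilibrium $x_e=(3,1,0)$ plays the role of the origin.

The three gradients are independent, and $\nabla h_\pm g=(-v,\pm1)$ and $\nabla h_3g=(1,0)$ never vanish. The set is viable, with $w=(-1,0)$ for $v>0$ and $w=0$ for $v=0$.

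Let $B=\sum_i(1/h_i-1/h_i(x_e))^2$ and $k=0$. By symmetry, the plane $p=0$ is invariant. On its part with $d\le1$, the closed loop is that of (10) with profile $s^{-3}$. By Theorem 1, every solution starting there reaches the boundary in finite time.

## 7 Conclusions

We have characterized, through (11), the barriers whose sum safeguards every viable set with nondegenerate corners. The planar braking problem is a worst case among all dimensions, input sets, and numbers of constraints. Logarithmic and power-law barriers fail on it, whereas $\exp(\log^2h)$ succeeds and yields the system-independent CBF (15). These results concern safety in continuous time with known $g$. They do not address convergence of the learning scheme, and the effect of sampling on steep barriers remains to be studied.

## Appendix: Normalizing the Constraints

**Lemma 3.** *Let $\mathcal C$ be compact and satisfy MFCQ. There are $C^{1,1}$ functions $\tilde h_i$ and a profile $\psi$, depending only on the constraints, such that:*

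*(i) $\tilde h_i$ has the sign of $h_i$, $\tilde h_i\le1/2$ on $\mathcal C$, and $\tilde h_i/h_i$ lies between positive constants on $\mathcal D$;*

*(ii) on $(0,1]$, $s^2\psi(s)$ is nonincreasing and $\beta(s):=\int_s^1\psi$ satisfies $\beta(s/N)\ge N\beta(s)$;*

*(iii) for every system for which $\mathcal C$ is viable, (16) holds near the boundary with uniformly bounded $w\in\mathcal U$, where $B=\sum_i\beta(\tilde h_i)$ and $h$ is replaced by $\tilde h:=\min_i\tilde h_i$.*

*Proof. Step 1: the constraints.* By MFCQ and a partition of unity, there is a smooth, compactly supported vector field $X$ with $\nabla h_iX>0$ on $\mathcal F_{\{i\}}$ for each $i$. Let $\Phi_t$ denote its flow.

By the implicit function theorem, $h_i(\Phi_{-\tau}(x))=0$ has a unique small solution $\tau=\tau_i(x)$ on a neighborhood $V_i$ of the compact set $\mathcal F_{\{i\}}$. For $V_i$ small enough, $\tau_i$ is $C^{1,1}$, has the sign of $h_i$, is comparable to $h_i$, and satisfies $\nabla\tau_iX=1$.

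Take a smooth cutoff $\chi_i$ with values in $[0,1]$, compactly supported in $V_i$ and equal to one near $\mathcal F_{\{i\}}$. Put $\tilde h_i=\chi_i\tau_i+(1-\chi_i)h_i$, with $\chi_i=0$ if the face is empty. Multiply all $\tilde h_i$ by one small constant and divide $X$ by it. Then (i) holds, and $\nabla\tilde h_iX=1$ near $\mathcal F_{\{i\}}$. On that face $\nabla\tilde h_i$ is a positive multiple of $\nabla h_i$, so viability is unaffected.

By compactness, there is $\eta>0$ such that $\nabla\tilde h_iX=1$ on a neighborhood of $\{x\in\mathcal C\mid\tilde h_i(x)\le\eta\}$ for each $i$. Hence there is $\delta\in(0,\eta/2]$ such that, for $x\in\mathcal C$ and $0\le s\le\delta$, the flow of the rescaled field satisfies
$$\tilde h_i(\Phi_{-s}(x))=\tilde h_i(x)-s\ \text{ if }\tilde h_i(x)\le\eta,\qquad\tilde h_i(\Phi_{-s}(x))>0\ \text{ otherwise.}\tag{17}$$

*Step 2: the profile.* By compactness, each $s\in(0,1]$ admits $\epsilon(s)\in(0,s]$ with the following property. If $x'\in\mathcal C$, $I\ne\emptyset$, and $\tilde h_i(x')\le\epsilon(s)$ for all $i\in I$, then some point of $\mathcal F_I$ lies within distance $s$ of $x'$. We may take $\epsilon$ nondecreasing.

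Choose a continuous function $a$ on $(0,1]$ with
$$a(r)\ge\max\{2/r,\ \log(2/r)/\epsilon(r/2)\}.$$
Put $\psi(s)=\exp\int_s^1a$ for $s\le1$ and $\psi(s)=1$ for $s\ge1$. The bound $a(r)\ge2/r$ makes $s^2\psi(s)$ nonincreasing on $(0,1]$. It follows that $\beta(s/N)\ge N^{-1}\int_s^1\psi(r/N)\,\mathrm dr\ge N\beta(s)$, which proves (ii).

For $s\le1/2$ and $r\in[s,2s]$, we have $a(r)\ge\log(1/s)/\epsilon(s)$. Therefore
$$\psi(s+\epsilon(s))\le s\psi(s).\tag{18}$$

*Step 3: the estimate.* Let $x\in\mathcal D$ with $s=\tilde h(x)\le\delta$, and put $I=\{i\mid\tilde h_i(x)\le s+\epsilon(s)\}$. By (17), the point $x'=\Phi_{-s}(x)$ lies in $\mathcal C$ and satisfies $\tilde h_i(x')\le\epsilon(s)$ for $i\in I$. Hence some $y\in\mathcal F_I$ satisfies $\|x-y\|\le(1+\sup\|X\|)s$.

Take $w=w(y)$, which is uniformly bounded because $\mathcal C$ is compact. As in Lemma 2, each $i\in I$ contributes at most a constant times $s\psi(s)$ to $\nabla B(f+gw)$, by (3) and Lipschitz continuity. Each $i\notin I$ contributes at most a constant times $\psi(s+\epsilon(s))$. Together with (18), this proves (iii). ∎
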